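\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Running Nystr\"om-Based Kernel Ridge Regression Below the Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of landmarks needed by Nystr\"om-based kernel ridge regression is usually tied to the effective dimension $d_1$, where $d_p=\tr[(K(K+\lambda I)^{-1})^p]$. Li, Liu and Zhang conjectured that training with an approximate Gram matrix and predicting with the exact kernel can be more accurate than restricting the solution to the span of the landmarks. In this work, we determine how large this advantage can be made. We propose a debiased substitution approach that, for every Gram matrix and every label vector, recovers the exact solution to relative error $\varepsilon$ in the Hilbert space norm from $O((1+d_3)/\varepsilon^3)$ Gaussian landmarks. At fixed accuracy, the same number of training points suffices up to logarithms. We prove that $d_3$ is optimal for every eigenvalue profile with three eigenvalues above $\lambda$. Moreover, solutions in the span of the landmarks need $\Omega(d_1)$ landmarks, and positive semidefinite substitutes for the Gram matrix need $\Omega(d_2)$. If only the fitted values matter, the answer is $d_4$ up to logarithms. These four quantities can differ by powers of the sample size.
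\end{abstract}

\section{Introduction}
Kernel machines turn linear learning methods into non-linear ones, at the price of an $n\times n$ Gram matrix $K$. The Nystr\"om method avoids this price by comparing the $n$ training points with only $m$ landmarks. The basic question about it is how small $m$ can be.

There are several ways to use the landmarks. The Gram matrix substitution approach (GSA) of Williams and Seeger \cite{ws} trains with an approximation of $K$ and keeps an expansion over all training points. The low-rank linearization approach (LLA) \cite{lan} and Nystr\"om computational regularization \cite{rudi} return a solution in the span of the landmarks. Li, Liu and Zhang \cite{llz} showed that the last two amount to projecting the data onto a subspace. They measured accuracy by the Hilbert space distance to the exact solution, and conjectured, with experimental support, that GSA can be more accurate than LLA.

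For kernel ridge regression (KRR), the known guarantees for both approaches need about the same number of landmarks. Let $\lambda$ be the regularization parameter and
\begin{equation}\label{eq:dp}
d_p=d_p(\lambda)=\tr\big[(K(K+\lambda I)^{-1})^p\big],\qquad d_1\ge d_2\ge d_3\ge d_4 .
\end{equation}
After Bach's analysis of uniform sampling \cite{bach}, leverage score sampling reduced $m$ to the effective dimension $d_1$, up to logarithms \cite{am,rudi,mm}. El Alaoui and Mahoney \cite{am} asked, for the statistical risk, whether $d_1$ is also necessary. Fern\'andez, Woodruff and Yasuda \cite{fwy} proved that approximating the coefficient vector takes $\Omega(nd_1)$ kernel evaluations in the worst case. Lacotte and Pilanci \cite{lp} proved that the dual form of GSA improves on LLA, under a condition that again asks for order $d_1$ landmarks. The best low-rank approximation algorithms \cite{mw,bcw} go further. They approximate $K$ to spectral error $\lambda$ from about $nd_2$ entries, and such an approximation can be used for KRR.

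In this paper, we show that, in the accuracy measure of \cite{llz}, the right quantity is $d_3$. One can recover the solution from so few landmarks that neither the Gram matrix nor the coefficient vector can be recovered. The reason is that the test phase of GSA damps the errors in the coefficients. To exploit this, we change the training phase, and we call the result the debiased substitution approach (DSA).

Our contributions are as follows.
\begin{itemize}
\item For every $K$ and every label vector, DSA attains any fixed relative error with $O(1+d_3)$ Gaussian landmarks (Theorem~\ref{thm:gauss}). Up to logarithms, the landmarks can be training points (Theorem~\ref{thm:col}).
\item For every eigenvalue profile with three eigenvalues above $\lambda$, no use of fewer than order $d_3$ oblivious landmarks succeeds (Theorem~\ref{thm:lower}). For fitted values, the threshold is $d_4$ up to logarithms.
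\item LLA needs $\Omega(d_1)$ landmarks, and GSA with any positive semidefinite substitute needs $\Omega(d_2)$. Hence the gain cannot be obtained from a better positive semidefinite approximation of $K$.
\item The same correction runs every convex kernel machine at the level $d_2$ (Proposition~\ref{prop:convex}).
\end{itemize}

Section~\ref{sec:bg} fixes the setting. Section~\ref{sec:approach} presents DSA and the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Background}\label{sec:bg}
\subsection{Notation}
The mapped training data are $X_\cH=(x^1_\cH,\dots,x^n_\cH)$ in a real Hilbert space $\cH$. We write $X_\cH\alpha=\sum_i\alpha_ix^i_\cH$ and $K_{ij}=\langle x^i_\cH,x^j_\cH\rangle_\cH$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For $A\succeq0$, the matrix $A\wedge t$ is obtained by capping the eigenvalues of $A$ at $t$. The letters $c,C$ denote positive absolute constants. The symbols $\lesssim$ and $\asymp$ hide such constants, and refer to the semidefinite order when applied to matrices. We put
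\[
\ell=\log(en),\qquad L=\log(e+\|K\|/\lambda).
\]

\subsection{Kernel Machines}
Given labels $y\in\R^n$, a kernel machine computes the minimizer $f^*$ of
\begin{equation}\label{eq:km}
\sum_{i=1}^n\mathcal L(\langle f,x^i_\cH\rangle_\cH,y_i)+\lambda\|f\|_\cH^2 .
\end{equation}
Except in Subsection~\ref{sub:convex}, $\mathcal L$ is the squared loss. Then $f^*=X_\cH\alpha^*$ with $\alpha^*=(K+\lambda I)^{-1}y$, and we assume $f^*\ne0$. For an approximate solution $\hat f=X_\cH\hat\alpha$ and $p\in\{3,4\}$, define
\begin{equation}
\err_p=\frac{\|K^{p/2-1}(\hat\alpha-\alpha^*)\|}{\|K^{p/2-1}\alpha^*\|}.
\end{equation}
Thus $\err_3=\|\hat f-f^*\|_\cH/\|f^*\|_\cH$ is the relative form of the error studied in \cite{llz}. It controls the prediction at every test point. The quantity $\err_4$ is the relative error of the values of $\hat f$ on the training points.

\subsection{Nystr\"om Method}
The landmarks are $X_\cH P$ for a sampling matrix $P$ with $n$ rows. We write $K_{nm}=K_{mn}^T=KP$ and $K_{mm}=P^TKP$.
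\begin{itemize}
\item In \emph{Gaussian sampling}, $P\in\R^{n\times m}$ has independent $N(0,1/m)$ entries.
\item In \emph{column sampling}, every column of $P$ is a multiple of a coordinate vector $e_i$. The landmarks are then weighted training points, possibly repeated.
\item \emph{Uniform sampling} includes each column $\sqrt{n/m}\,e_i$ independently with probability $m/n$.
\end{itemize}

\subsection{Existing Approaches (LLA and GSA)}
Let $\widetilde K=K_{nm}K_{mm}^\dagger K_{mn}$ and $w_0=(K_{mn}K_{nm}+\lambda K_{mm})^\dagger K_{mn}y$. LLA returns $\hat\alpha=Pw_0$. GSA in its original form returns
\begin{equation}\label{eq:gsa}
\hat\alpha=(\widetilde K+\lambda I)^{-1}y=\lambda^{-1}(y-K_{nm}w_0).
\end{equation}
The implementation in \cite{llz} returns the projection of \eqref{eq:gsa} onto the range of $\widetilde K$. Both versions satisfy $\|\hat\alpha\|\le\|y\|/\lambda$, and this remains true if $\widetilde K$ is replaced by any positive semidefinite matrix.

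\section{Proposed Approach}\label{sec:approach}
\subsection{Motivation and Modeling}
We start with a heuristic. Let $K_2$ be the part of $K$ with eigenvalues well below $\lambda$, let $P$ be Gaussian, and let $w$ be a fixed unit vector. The expected squared norm that $K_2$ contributes is
\[
\frac{\tr K_2}{m}\ \text{ for } X_\cH Pw,\qquad
\frac{\tr K_2^2}{m}\ \text{ for } K_{nm}w,\qquad
\frac{\tr K_2^3}{m}\ \text{ for } X_\cH K_{nm}w .
\]
So a function of the form used by GSA can be accurate even when its coefficient vector is mostly noise.

The obstacle is the choice of $w$. The diagonals of $K_{mm}$ and $K_{mn}K_{nm}$ are inflated by $\tr K_2/m$ and $\tr K_2^2/m$. Their off-diagonal parts carry noise of size about $(\tr K_2^2/m)^{1/2}$ and $(\tr K_2^4/m)^{1/2}$. When $m$ is of order $d_3$, only the last of these four errors is under control. We therefore discard $K_{mm}$ and the diagonal of $K_{mn}K_{nm}$, and rebuild both from what remains.

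\begin{lemma}[Diagonal Correction]\label{lem:diag}
Let $G$ be symmetric and $z>0$. Exactly one positive definite matrix $M$ agrees with $G$ off the diagonal and satisfies $(M^{-1})_{ii}=1/z$ for all $i$. Denote it by $\mathcal D_z(G)$.

Suppose that $G=VAV^T+D+E$, where $A\succeq0$, $D$ is diagonal, $\|E\|\le z/8$, and the orthogonal projector onto the range of $V$ has diagonal entries at most $1/10$. Then
\[
\tfrac z3I\preceq\mathcal D_z(G)-VAV^T\preceq3zI .
\]
\end{lemma}

The matrix $\mathcal D_z(G)$ is found by maximizing the concave function $\log\det M-\tr M/z$ over the diagonal entries of $M$. Algorithm~\ref{alg:dsa} is formula \eqref{eq:gsa} with $K_{mn}K_{nm}$ replaced by its correction $M$, and $K_{mm}$ replaced by $M^{1/2}$.

\begin{algorithm}[h]
\caption{Debiased substitution approach (DSA)}\label{alg:dsa}
\textbf{Training phase}\\
\textbf{Input:} $K_{nm}$, labels $y$, $\lambda>0$, and an accuracy parameter $\varepsilon\in(0,1]$.\\
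\hspace*{1em}1) $M\gets\mathcal D_{\varepsilon^2\lambda^2}(K_{mn}K_{nm})$.\\
\hspace*{1em}2) $w\gets(M+\lambda M^{1/2})^{-1}K_{mn}y$.\\
\textbf{Output:} $\hat\alpha=\lambda^{-1}(y-K_{nm}w)$.\\[2pt]
\textbf{Testing phase}\\
For a mapped test point $z_\cH$, predict $\sum_i\hat\alpha_i\langle x^i_\cH,z_\cH\rangle_\cH$.
\end{algorithm}

Training takes $O(nm^2)$ operations, plus work on $m\times m$ matrices. As in GSA, a prediction takes $n$ kernel evaluations.

The ingredients have precedents. A square root appears in the column-sampling approximation \cite{kmt}. The diagonal bias of a Gram matrix is removed in high-dimensional principal component analysis \cite{ya,zcw} and in spectrum estimation \cite{kv,sw}. The same bias makes negative ridge penalties useful in linear regression \cite{tb}.

\subsection{Approximation Errors of DSA}
\begin{theorem}\label{thm:gauss}
Let $K\succeq0$, $y$, $\lambda>0$ and $\varepsilon\in(0,1]$ be arbitrary, and run DSA with Gaussian sampling. If $m\ge C(1+d_3)\varepsilon^{-3}$, then with probability at least $0.9$,
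\[
\|\hat f-f^*\|_\cH\le C\varepsilon\|f^*\|_\cH .
\]
If $m\ge CL^2(1+d_4)\varepsilon^{-4}$, then $\err_4\le C\varepsilon$ with probability at least $0.9$.
\end{theorem}

The first bound involves no logarithm, condition number or spectral gap. To state the result for training points, let $H=K(K+\lambda I)^{-1}$ and
\[
\bar d_p=n\max\Big\{\max_i(H^p)_{ii},\ \max_{i\ne j}\big|[K^2(K^2+\lambda^2I)^{-1}]_{ij}\big|\Big\}.
\]
Since $K^2(K^2+\lambda^2I)^{-1}\preceq2H$, this is at most twice the quantity $n\max_iH_{ii}$ that governs uniform sampling in \cite{bach}.

\begin{theorem}\label{thm:col}
Let $K\succeq0$, $p\in\{3,4\}$, $m\le n$ and $\gamma=C\ell^2L^2\varepsilon^{-p-1}$.
\begin{enumerate}
\item[(i)] If $m\ge\gamma d_p$, there is a column sampling strategy, independent of the labels and with at most $m$ landmarks in expectation, such that for each $y$, DSA has $\err_p\le C\varepsilon$ with probability at least $0.9$.
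\item[(ii)] If $m\ge\gamma\bar d_p$, uniform sampling has the same guarantee.
\end{enumerate}
\end{theorem}

The strategy in (i) is defined from $K$, and we do not claim that it is cheap to compute. In (ii), the whole training phase uses $nm$ kernel evaluations in expectation.

\subsection{Optimality of DSA and Limits of LLA and GSA}
\begin{definition}
An \emph{oblivious procedure} chooses $P\in\R^{n\times m}$ after seeing $y$ and $\lambda$, but without access to $K$. It then receives $KP$ and outputs a vector $\hat\alpha$. It may use randomness and unlimited computation.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ with $\sigma_3\ge\lambda$, and put $d_p=\sum_j(\sigma_j/(\sigma_j+\lambda))^p$. For each $m\ge1$ there is a random pair $(K,y)$, with the $j$-th eigenvalue of $K$ at most $\sigma_j$, on which every oblivious procedure satisfies the following. Each conclusion holds with probability at least $0.9$.
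\begin{enumerate}
\item[(a)] If $m\le cd_1$ and $\hat\alpha$ always lies in the range of $P$, then $\err_3>1/300$.
\item[(b)] If $m\le cd_2$ and always $\|\hat\alpha\|\le\|y\|/\lambda$, then $\err_3>1/300$.
\item[(c)] If $m\le cd_3$, then $\err_3>1/300$.
\item[(d)] If $m\le cd_4$, then $\err_4>1/300$.
\end{enumerate}
With $c$ replaced by $c/\ell$, there is such a pair on which each conclusion holds simultaneously for all column sampling matrices $P$ with $m$ columns and all $\hat\alpha\in\spn(y,Ky,P,KP)$ that meet its hypothesis.
\end{theorem}

Part (a) covers LLA, and part (b) covers GSA. The last statement covers both approaches, and DSA, when the training points are selected by leverage scores, greedily, or in any other way.

\begin{corollary}
Fix a relative error in $(0,1/300]$ and a profile with $\sigma_3\ge\lambda$. The least number of landmarks with which an oblivious procedure attains this error in $\cH$ with probability $0.9$, for all labels and all Gram matrices under the profile, is $\Theta(d_3)$.
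\end{corollary}

DSA is itself a Gram matrix substitution. If $W=M^{1/2}+(M-K_{mn}K_{nm})/\lambda$ is invertible, the Woodbury formula gives $\hat\alpha=(K_{nm}W^{-1}K_{mn}+\lambda I)^{-1}y$. By (b), this substitute has to leave the positive semidefinite cone on the hard instances when $d_3\ll m\ll d_2$.

\subsection{Other Kernel Machines}\label{sub:convex}
For general losses, we apply the correction to $K_{mm}$. Given $\theta>0$, put $G=\mathcal D_\theta(K_{mm})^{-1/2}K_{mn}$ and train the linear version of \eqref{eq:km} on the columns $g_i$ of $G$. Its solution is $\hat w=G\hat\alpha$, where the multipliers satisfy $-2\lambda\hat\alpha_i\in\partial\mathcal L(\hat w^Tg_i,y_i)$. Return $\hat f=X_\cH\hat\alpha$, and let $\alpha^*$ be the corresponding multipliers of the exact problem.

\begin{proposition}\label{prop:convex}
For Gaussian sampling with $m\ge C(1+d_2(\theta))$, we have $\|K-G^TG\|\le C\theta$ with probability at least $0.9$. On this event, for all labels and all finite convex losses,
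\[
\|\hat f-f^*\|_\cH^2\le C\theta\,\|\hat\alpha\|\,\|\hat\alpha-\alpha^*\| .
\]
The right side is $O(\theta n/\lambda^2)$ for $1$-Lipschitz losses and $O(\theta\|y\|^2/\lambda^2)$ for the squared loss.
\end{proposition}

Spectral bounds of this strength are known for other constructions \cite{mw,bcw}. The proposition shows that changing the diagonal of $K_{mm}$ is enough.

\section{Examples}\label{sec:ex}
Let $K$ have eigenvalues $\sigma_j=j^{-a}$, and let $\lambda=\sigma_k$ with $3\le k\le n/2$. Then $d_p\asymp k$ if $ap>1$, and $d_p\asymp k^{ap}n^{1-ap}$ if $ap<1$, with constants depending on $a$. The consequences are as follows.

\begin{center}
\begin{tabular}{lccc}\toprule
Method and goal & Landmarks & This is $O(k)$ when & Value at $a=2/5$\\\midrule
LLA, error in $\cH$ & at least $d_1$ & $a>1$ & $k^{2/5}n^{3/5}$\\
Positive semidefinite substitute, error in $\cH$ & at least $d_2$ & $a>1/2$ & $k^{4/5}n^{1/5}$\\
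DSA, error in $\cH$ & $d_3$ & $a>1/3$ & $k$\\
DSA, fitted values (up to logarithms) & $d_4$ & $a>1/4$ & $k$\\\bottomrule
\end{tabular}
\end{center}

Thus there is no gain in order when $a>1$, and the gain is polynomial for heavy tails.

The gain carries over to kernel evaluations when the eigenvectors are spread out. Suppose that the eigenvector matrix is Haar distributed, with rows $z_i$. For fixed $0\preceq A\preceq I$, concentration on the sphere gives
\[
n\,z_i^TAz_i\lesssim\tr A+\ell,\qquad n\,|z_i^TAz_j|\lesssim\sqrt{(\tr A^2+\ell)\,\ell}\quad(i\ne j)
\]
for all indices, with probability at least $0.99$. Hence $\bar d_3\lesssim d_3+\ell$. At $a=2/5$, for fixed $k$ and $\varepsilon$, DSA with uniform sampling trains from $O(n\log^5n)$ kernel evaluations. The budgets $nd_1$ and $nd_2$ of earlier methods are of order $n^{8/5}$ and $n^{6/5}$.

\section{Conclusion}\label{sec:con}
Predicting with the exact kernel, as advocated in \cite{llz}, can save a polynomial factor in the number of landmarks once the training phase is debiased. For KRR at fixed accuracy in $\cH$, the optimal number of oblivious landmarks is of order $d_3$, whereas solutions in the span of the landmarks need order $d_1$. These results concern the distance to the exact solution rather than the statistical risk. The lower bounds do not apply to iterative methods that multiply by $K$ repeatedly. We leave open whether $d_2$ can be improved for non-quadratic losses.

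\appendices
\section{Proof of Lemma~\ref{lem:diag}}
Consider $\varphi(M)=\log\det M-\tr M/z$ on the positive definite matrices that agree with $G$ off the diagonal. This set is nonempty and convex. The function $\varphi$ is strictly concave and has compact superlevel sets. It therefore has exactly one critical point. Since $\partial\varphi/\partial M_{ii}=(M^{-1})_{ii}-1/z$, the first claim follows.

Now restrict $\varphi$ to the matrices $M=VAV^T+E+\Delta$, where $\Delta$ is diagonal with entries in $[z/2,2z]$. We have $M\succeq\Delta-\frac z8I$. So $(M^{-1})_{ii}<1/z$ whenever $\Delta_{ii}=2z$.

Suppose instead that $\Delta_{ii}=z/2$. Let $\Pi$ be the projector onto the range of $V$, and put $x=(I-\Pi)e_i/(1-\Pi_{ii})$. Then $V^Tx=0$, $x_i=1$ and $\|x\|^2\le10/9$. Therefore
\[
\frac1{(M^{-1})_{ii}}=\min_{v:\,v_i=1}v^TMv\le x^T(\Delta+E)x\le\frac z2+\frac{2z}9+\frac{10z}{72}<z .
\]
The maximizer over the box is thus interior, so it is the critical point. Finally, $\frac{3z}8I\preceq E+\Delta\preceq\frac{17z}8I$. \hfill$\Box$

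\section{A Deterministic Error Bound}\label{app:det}
Replacing $K$ by $K/\lambda$ and $\lambda$ by $1$ multiplies both $\hat\alpha$ and $\alpha^*$ by $\lambda$. We therefore take $\lambda=1$ in Appendices~\ref{app:det}--\ref{app:lower}. Fix $p\in\{3,4\}$ and put
\[
q=p/2-1,\qquad R=\|K^q\alpha^*\|,\qquad \mu=c_0\varepsilon .
\]
Write $K=U\Lambda U^T+K_2$, where $\Lambda$ is the diagonal matrix of the eigenvalues above $\mu$ and $U$ holds their orthonormal eigenvectors. Put $V=P^TU$ and $b=P^TK_2y$. We call $P$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $\frac12I\preceq V^TV\preceq2I$, and each row of $V$ has squared norm at most $1/20$.
\item[(R2)] $\|P^TK_2^2P-D\|\le C_1\mu^2$ for some diagonal $D$.
\item[(R3)] $\|K_2^{p/2}P\|\le C_1\mu^{p/2}$ and $\|b\|\le10\|K_2y\|$.
\end{enumerate}
The absolute constant $C_1\ge1$ comes from the next two appendices and does not depend on $c_0$. We take $c_0=(8C_1)^{-1/2}$.

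Let $\rho(ds)=\frac2\pi\frac{ds}{1+s^2}$ on $(0,\infty)$. For $x>0$,
\begin{equation}\label{eq:cauchy}
\int\frac{\rho(ds)}{x^2+s^2}=\frac1{x^2+x}.
\end{equation}
For $s>0$, define the following quantities, none of which depends on $P$:
\[
\tau=\max(s,\mu),\quad \omega_s=1+\min(\tau,\|K\|),\quad
a_s=\Lambda(\Lambda^2+s^2I)^{-1}U^Ty,\quad u_s=Ua_s+\tau^{-2}K_2y .
\]
Since $y=(K+I)\alpha^*$, we have
\begin{equation}\label{eq:as}
\|K_2y\|\le2\mu^{1-q}R,\qquad
\|a_s\|\le R\sup_{\mu<x\le\|K\|}\frac{x^{1-q}(1+x)}{\max(x,\tau)^2}\le\omega_s\tau^{-p/2}R .
\end{equation}
Consequently,
\begin{equation}\label{eq:us}
\|u_s\|\lesssim\omega_s\tau^{-p/2}R,\qquad\text{where}\quad\int\omega_s\,\rho(ds)\lesssim L .
\end{equation}

\begin{lemma}\label{lem:det}
If $P$ is regular, there are positive definite matrices $T_s$ such that, for all $v$,
\begin{equation}\label{eq:T}
T_s^{-1}\lesssim(\Lambda\wedge\tau)^2,\qquad
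\|\Lambda^{q-1}T_s^{-1}v\|\lesssim\|(\Lambda\wedge\tau)^{p/2}v\| ,
\end{equation}
and
\begin{equation}\label{eq:det}
\|K^q(\hat\alpha-\alpha^*)\|\lesssim\mu R+\Big\|\int\Lambda^{q-1}T_s^{-1}U^T(PP^T-I)u_s\,\rho(ds)\Big\| .
\end{equation}
\end{lemma}

\emph{Proof.} We have $K_{mn}K_{nm}=V\Lambda^2V^T+P^TK_2^2P$. By (R1), (R2) and Lemma~\ref{lem:diag},
\[
M=V\Lambda^2V^T+N,\qquad N\asymp\mu^2I .
\]
Put $a=U^T\alpha^*$. From $\alpha^*=y-K\alpha^*$ we get $\hat\alpha-\alpha^*=K(\alpha^*-Pw)$. Hence
\begin{equation}\label{eq:three}
\|K^q(\hat\alpha-\alpha^*)\|\le\|K_2^{p/2}\alpha^*\|+\|K_2^{p/2}Pw\|+\|\Lambda^{p/2}(V^Tw-a)\| .
\end{equation}

\emph{1) The small eigenvalues.} The first term of \eqref{eq:three} is at most $\mu R$. For the second, note that $K_{mn}y=V\Lambda^2a+V\Lambda a+b$. We have $\|M^{-1/2}V\Lambda\|\le1$ and $\|M^{-1/2}\|\lesssim1/\mu$. Moreover,
\[
M^{-1}V\Lambda^2=(I-M^{-1}N)V(V^TV)^{-1}
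\]
has norm $O(1)$. The products of $(M+M^{1/2})^{-1}$ with $M$ and with $M^{1/2}$ are contractions. Therefore
\[
\|w\|\lesssim\|a\|+\|b\|/\mu\lesssim\mu^{-q}R,
\]
by (R3) and \eqref{eq:as}. Using (R3) again, the second term of \eqref{eq:three} is $O(\mu R)$.

\emph{2) The large eigenvalues.} By \eqref{eq:cauchy}, we have $a=\int a_s\,\rho(ds)$ and $w=\int w_s\,\rho(ds)$, where $w_s=(M+s^2I)^{-1}K_{mn}y$. Put
\[
N_s=N+s^2I\asymp\tau^2I,\qquad B_s=V^TN_s^{-1}V\asymp\tau^{-2}I,\qquad T_s=\Lambda^{-2}+B_s .
\]
The vector $w_s$ solves
\[
(V\Lambda^2V^T+N_s)w_s=V(\Lambda^2+s^2I)a_s+b .
\]
Multiply by $V^TN_s^{-1}$ and subtract $(B_s\Lambda^2+I)a_s$ from both sides. This gives
\begin{equation}\label{eq:res}
T_s\Lambda^2(V^Tw_s-a_s)=(s^2B_s-I)a_s+V^TN_s^{-1}b=U^T(PP^T-I)u_s+r_s ,
\end{equation}
where
\[
r_s=-V^TN_s^{-1}NVa_s+V^T(N_s^{-1}-\tau^{-2}I)b .
\]
The second equality in \eqref{eq:res} uses $s^2N_s^{-1}=I-N_s^{-1}N$ and $U^TK_2=0$. Since $\|N_s-\tau^2I\|\lesssim\mu^2$, we have $\|N_s^{-1}-\tau^{-2}I\|\lesssim\mu^2\tau^{-4}$. The two summands of $u_s$ are orthogonal, so (R3) gives $\|r_s\|\lesssim(\mu/\tau)^2\|u_s\|$.

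\emph{3) Proof of \eqref{eq:T}.} Let $S=\Lambda^{-2}+\tau^{-2}I$. Then $T_s\asymp S$, $S^{-1}\preceq(\Lambda\wedge\tau)^2$ and $\|S-T_s\|\lesssim\tau^{-2}$. This proves the first part of \eqref{eq:T}. Because $0\le q\le1$, it also gives
\[
\|\Lambda^{q-1}T_s^{-1}\|\le\|\Lambda^{q-1}T_s^{-1/2}\|\,\|T_s^{-1/2}\|\lesssim\tau^{q+1}.
\]
The identity $T_s^{-1}=S^{-1}+T_s^{-1}(S-T_s)S^{-1}$ now yields
\[
\|\Lambda^{q-1}T_s^{-1}v\|\lesssim\|\Lambda^{q-1}(\Lambda\wedge\tau)^2v\|+\tau^{q-1}\|(\Lambda\wedge\tau)^2v\|\le2\|(\Lambda\wedge\tau)^{p/2}v\| .
\]

\emph{4) Integration.} Multiply \eqref{eq:res} by $\Lambda^{q-1}T_s^{-1}$ and integrate. The left side becomes $\Lambda^{p/2}(V^Tw-a)$. By \eqref{eq:us} and \eqref{eq:T}, the contribution of $r_s$ has norm at most
\[
CR\int(\mu/\tau)^2\omega_s\,\rho(ds)\lesssim R\int_0^\infty(\mu/\tau)^2\,ds=2\mu R .
\]
Together with \eqref{eq:three}, this proves \eqref{eq:det}. \hfill$\Box$

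We record one estimate for later use. Suppose that a random matrix $P_0$ satisfies, for all fixed $u$ and $\tau$,
\begin{equation}\label{eq:mom}
\E\|(K\wedge\tau)^{p/2}(P_0P_0^T-I)u\|^2\le2\beta^{-1}\mu^p\max(1,\tau)^p\|u\|^2 .
\end{equation}
Put $\xi_s=\|(K\wedge\tau)^{p/2}(P_0P_0^T-I)u_s\|$. Since $p>2$, \eqref{eq:us} gives
\begin{equation}\label{eq:int}
\E\int_0^1\xi_s\,\rho(ds)\lesssim\frac R{\sqrt\beta}\int_0^1(\mu/\tau)^{p/2}ds\lesssim\frac{\mu R}{\sqrt\beta},\qquad
\E\int_1^\infty\xi_s\,\rho(ds)\lesssim\frac{\mu^{p/2}LR}{\sqrt\beta}.
\end{equation}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
We use two standard facts about Gaussian sampling. For a fixed matrix $A$, each holds with probability at least $0.99$.
\begin{enumerate}
\item[(G1)] If $\|A\|\le1$ and $r=1+\|A\|_F^2\le m$, then $\|A(PP^T-I)A^T\|\lesssim\sqrt{r/m}$ \cite{kl}.
\item[(G2)] If $A$ is symmetric, then $\|P^TAP-\frac{\tr A}mI\|\lesssim\|A\|_F/\sqrt m+\|A\|$. This is the Hanson--Wright inequality applied on a net of the unit sphere of $\R^m$ \cite{ver}.
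\end{enumerate}
Since $\tr(K\wedge1)^p\le2^pd_p$, the hypothesis gives
\[
m\ge\beta\mu^{-p}\big(1+\tr(K\wedge1)^p\big).
\]
Here $\beta$ is as large a constant as we wish when $p=3$, and is such a constant times $L^2$ when $p=4$.

\emph{Regularity.} The number $k$ of columns of $U$ satisfies $1+k\le m/\beta$. Fact (G1) with $A=U^T$ gives the first part of (R1). Each row of $V$ has squared norm distributed as $\chi_k^2/m$. So the second part fails with probability at most $m2^{k/2}e^{-m/80}\le0.01$. Since
\[
\tr K_2^4\le\mu^{4-p}\tr(K\wedge1)^p\le m\mu^4,
\]
fact (G2) gives (R2). Fact (G1) with $A=(K_2/\mu)^{p/2}$ gives the first part of (R3). The second part follows from $\E\|b\|^2=\|K_2y\|^2$ and Markov's inequality.

Next, $\E\|A(PP^T-I)u\|^2=(\|A\|_F^2\|u\|^2+\|Au\|^2)/m$ and $K\wedge\tau\preceq\max(1,\tau)(K\wedge1)$. Hence \eqref{eq:mom} holds with $P_0=P$.

\emph{The case $p=4$.} Combine \eqref{eq:T}, \eqref{eq:det}, \eqref{eq:int} and Markov's inequality.

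\emph{The case $p=3$.} The range $s\le1$ in \eqref{eq:det} is handled by \eqref{eq:int}. For $s>1$, write $u_s=u_s'+Ua_s''$, where $a_s''$ keeps the coordinates of $a_s$ whose eigenvalue exceeds $1$. Then $\|u_s'\|\lesssim s^{-2}R$. By \eqref{eq:T} and \eqref{eq:mom}, the contribution of $u_s'$ is bounded by a random variable of mean $O(\mu^{3/2}R)$. It remains to bound
\[
J=\int_1^\infty\Lambda^{-1/2}T_s^{-1}(V^TV-I)a_s''\,\rho(ds).
\]
Put $\bar\Lambda=\Lambda\wedge1$. Since $\tr\bar\Lambda^2\le\mu^{-1}\tr(K\wedge1)^3$, fact (G1) gives $\|\bar\Lambda(V^TV-I)\bar\Lambda\|\le\mu$. For a unit vector $v$, the first part of \eqref{eq:T} gives
\[
\|\bar\Lambda^{-1}T_s^{-1}\Lambda^{-1/2}v\|\le\|\bar\Lambda^{-1}T_s^{-1/2}\|\,\|T_s^{-1/2}\Lambda^{-1/2}v\|\lesssim s\,\|(\Lambda\wedge s)\Lambda^{-1/2}v\| .
\]
Using $a_s''=\bar\Lambda a_s''$ and the Cauchy--Schwarz inequality, we obtain
\[
|v^TJ|\lesssim\mu\Big(\int_0^\infty\frac{\|(\Lambda\wedge s)\Lambda^{-1/2}v\|^2}{s^2}\,ds\Big)^{1/2}\Big(\int_0^\infty\|a_s''\|^2ds\Big)^{1/2}\le\sqrt{2\pi}\,\mu R .
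\]
The last step uses, for each eigenvalue $x$,
\[
\int_0^\infty\frac{\min(x,s)^2}{xs^2}\,ds=2,\qquad
\int_0^\infty\frac{x^2(1+x)^2}{(x^2+s^2)^2}\,ds=\frac{\pi(1+x)^2}{4x}\le\pi x\quad(x\ge1).
\]
Thus \eqref{eq:det} is $O(\mu R)$. Counting one application of Markov's inequality to the integrals, we have excluded at most seven events of probability $0.01$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:col}}
We use the following facts.
\begin{enumerate}
\item[(S1)] Let $Z_i$ be independent positive semidefinite matrices of dimension at most $2n$, with $\|Z_i\|\le h$. Then $\E\|\sum Z_i\|\le2\|\sum\E Z_i\|+h\ell$. If also $\sum\E Z_i=I$ and $h\le c/\ell$, then $\|\sum Z_i-I\|\le1/4$ with probability at least $0.99$ \cite[Theorem 5.1.1]{tropp}. Applied to diagonal matrices, the first bound controls maxima of scalar sums.
\item[(S2)] Let $(\delta_i)$ be independent Bernoulli variables and $(\delta_i')$ an independent copy. For fixed matrices $A_{ij}$, we have $\E\|\sum_{i\ne j}\delta_i\delta_jA_{ij}\|\lesssim\E\|\sum_{i\ne j}\delta_i\delta_j'A_{ij}\|$ \cite{dlp}.
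\end{enumerate}

\emph{1) The strategy.} Let $\beta$ be a large constant times $\ell^2L^2/\varepsilon$, and put $\eta=\ell^2/\beta$. Suppose for now that we have probabilities with
\begin{equation}\label{eq:pi}
\beta\mu^{-p}[(K\wedge1)^p]_{ii}\le\pi_i\le1 .
\end{equation}
Zero rows of $K$ play no role and are deleted, so $\pi_i>0$. Select each index $i$ independently with probability $\pi_i$, with indicator $\delta_i$. Let $P_0$ have the columns $e_i/\sqrt{\pi_i}$ for the selected indices. For $i\ne j$, say that $i$ and $j$ \emph{conflict}, written $i\sim j$, if
\[
|(K_2^2)_{ij}|>\mu^2\sqrt{\pi_i\pi_j}/\ell .
\]
Discard each selected index that conflicts with another selected index. Let $P_1$ hold the discarded columns and $P$ the others, so that $PP^T=P_0P_0^T-P_1P_1^T$.

Let $U_i^T$ be the $i$-th row of $U$. From \eqref{eq:pi},
\begin{equation}\label{eq:rows}
\|U_i\|^2\le\frac{\pi_i}\beta,\qquad
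\sum_j\big((K_2^2)_{ij}\big)^2=(K_2^4)_{ii}\le\frac{\mu^4\pi_i}\beta,\qquad
\sum_{j\sim i}\pi_j\le\eta .
\end{equation}
The third inequality follows from the second and the definition of a conflict.

\emph{2) Little is discarded.} For fixed $u$, \eqref{eq:rows} gives $\E\|P_1^Tu\|^2\le\eta\|u\|^2$. Also,
\[
U^TP_1P_1^TU\preceq\sum_i\sum_{j\sim i}\delta_i\delta_jU_iU_i^T/\pi_i .
\]
Put $\nu_i=\sum_{j\sim i}\delta_j'$. Apply (S2), then (S1) to $(\delta_i)$, and then (S1) to $(\delta_j')$. In the last application, $\|\sum_{i\sim j}U_iU_i^T\|\le\eta/\beta$ for each $j$. We get
\begin{equation}\label{eq:discard}
\E\|P_1^TU\|^2\lesssim\E\Big\|\sum_i\nu_iU_iU_i^T\Big\|+\frac\ell\beta\,\E\max_i\nu_i\lesssim\eta+\frac{\ell\eta}\beta+\frac\ell\beta(\eta+\ell)\lesssim\eta .
\end{equation}

\emph{3) Regularity.} Fact (S1) gives $\|U^TP_0P_0^TU-I\|\le1/4$ with probability at least $0.99$. Together with \eqref{eq:rows}, \eqref{eq:discard} and Markov's inequality, this proves (R1). Fact (S1) also gives $\E\|K_2^{p/2}P_0\|^2\le3\mu^p$. Since $\E\|P_0^TK_2y\|^2=\|K_2y\|^2$, Markov's inequality proves (R3).

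For (R2), we follow the decoupling argument of \cite{tropp08}. Let $F$ be $K_2^2$ with its diagonal and conflicting entries set to zero. The off-diagonal part of $P^TK_2^2P$ is a principal submatrix of $P_0^TFP_0$. By \eqref{eq:rows} and the Cauchy--Schwarz inequality,
\[
\sum_{j\sim i}|(K_2^2)_{ij}|\sqrt{\pi_j}\le\mu^2\sqrt{\pi_i}.
\]
The Schur test bounds the norm of the conflicting part by $\mu^2$, so $\|F\|\le2\mu^2$. Let $P_0'$ be an independent copy of $P_0$. Applying (S1) first to $P_0$ and then to $P_0'$ gives
\begin{align*}
\E\|P_0^TFP_0'\|^2&\lesssim\E\|FP_0'\|^2+\ell\,\E\max_i\sum_j\frac{\delta_j'F_{ij}^2}{\pi_i\pi_j}\\
&\lesssim\mu^4+\frac{\ell\mu^4}\beta+\ell\Big(\frac{\mu^4}\beta+\ell\cdot\frac{\mu^4}{\ell^2}\Big)\lesssim\mu^4 .
\end{align*}
Fact (S2) and Markov's inequality give (R2).

\emph{4) The error.} We have $\E\|A(P_0P_0^T-I)u\|^2\le\sum_i\|Ae_i\|^2u_i^2/\pi_i$. So \eqref{eq:pi} implies \eqref{eq:mom}. By \eqref{eq:int}, the part $P_0P_0^T-I$ contributes $O(\mu R)$ to \eqref{eq:det}. By \eqref{eq:us}, \eqref{eq:T} and Step 2, the discarded part contributes at most
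\[
C\|P_1^TU\|\int\tau^{p/2}\|P_1^Tu_s\|\,\rho(ds)\lesssim\eta LR\lesssim\varepsilon R .
\]
Each of these two bounds uses Markov's inequality once. In all, we have excluded at most seven events of probability $0.01$.

\emph{5) Part (i).} Let $h_i$ be the left side of \eqref{eq:pi}. Then $\sum_ih_i\le\gamma d_p\le m\le n$. Some $h_i$ may exceed $1$, so split index $i$ into $J_i=\lceil h_i\rceil$ copies. This gives at most $2n$ indices. Let $\iota$ be the isometry that sends $e_i$ to the sum of its copies divided by $\sqrt{J_i}$. For the instance $(\iota K\iota^T,\iota y)$, the probabilities $h_i/J_i$ satisfy \eqref{eq:pi}. Let $P'$ be the resulting sampling matrix. Then $\iota^TP'$ is a column sampling matrix for $K$. The two outputs of DSA are related by $\iota$, so they have the same error.

\emph{6) Part (ii).} The probabilities $\pi_i=m/n$ satisfy \eqref{eq:pi}. For $x\ge0$,
\[
\Big|\frac{x^2}{1+x^2}-x^2\mathbf 1\{x\le\mu\}\Big|\le\mu^{2-p}\min(x,1)^p .
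\]
The spectral decomposition and the Cauchy--Schwarz inequality then give, for $i\ne j$,
\[
|(K_2^2)_{ij}|\le17\mu^{2-p}\bar d_p/n\le\mu^2m/(n\ell).
\]
There are no conflicts, so the strategy is uniform sampling. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $p=1,2,3,4$ in cases (a), (b), (c), (d), respectively. The letters $\Lambda,a,b,q$ have new meanings in this appendix.

\emph{1) The instance.} Put $r=100(m+1)$. We define a diagonal matrix $\Lambda$ whose first three entries are $1,\frac12,\frac14$. Divide the other indices into consecutive blocks of size $2r$, and assign $0$ to any leftover indices. Let $t_i$ be the least value of $\min(1,\sigma_j)$ in block $i$. Assign $t_i$ to one half of that block and $t_i/2$ to the other half.

Then $\Lambda_{jj}\le\sigma_j$ for all $j$, so the sorted eigenvalues obey the profile. The values $\min(1,\sigma_j)$ that follow block $i$ are at most $t_i$. For small $c$, this gives
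\begin{equation}\label{eq:mass}
2r\sum_it_i^p\ge d_p-3-2r\ge d_p/2 .
\end{equation}
Let $Z$ be a Haar orthogonal matrix, and put
\[
K=Z\Lambda Z^T,\qquad y_0=e_1+e_2+e_3,\qquad y=Zy_0 .
\]
In the eigenbasis, the exact solution is $\zeta^*=Z^T\alpha^*=(\frac12,\frac23,\frac45,0,\dots,0)^T$.

\emph{2) Reduction to a subspace.} This step is a one-round version of the reduction to block Krylov methods in \cite{chewi}. Condition on $y$, $P$ and the internal randomness of the procedure. Let $Q$ be an independent Haar element of the group of orthogonal maps that fix $\spn(y,P)$ pointwise. Then $QKQ^T$ has the same conditional law as $K$. Hence the error of the procedure has the same law as the error on $K$ of
\[
\alpha'=Q^T\hat\alpha(QKP).
\]
The restrictions in (a) and (b) pass to $\alpha'$.

Now fix $Z$ too, and let $\mathcal S=\spn(y,Ky,P,KP)$. If an orthogonal map $Q_1$ fixes $\mathcal S$ pointwise, then replacing $Q$ by $QQ_1$ replaces $\alpha'$ by $Q_1^T\alpha'$. So the component of $\alpha'$ in $\mathcal S^\perp$ has a rotation invariant law. On an enlarged probability space, we may therefore assume that $\alpha'\in\mathcal S+\spn(g)$, where $g$ is a standard Gaussian vector independent of $(Z,P)$.

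Given $(y,P)$, the space $Z^T\spn(y,P)$ is uniform among the subspaces of its dimension that contain $y_0$. It can be coupled to lie in the span of $y_0$ and $m$ independent Gaussian vectors. Adding the column $Z^Tg$, we obtain a standard Gaussian matrix $\Omega\in\R^{n\times(m+1)}$ such that
\begin{equation}\label{eq:kry}
\zeta:=Z^T\alpha'=\kappa_0y_0+\kappa_1\Lambda y_0+\Omega a+\Lambda\Omega b
\end{equation}
for some scalars $\kappa_0,\kappa_1$ and vectors $a,b$. In case (a), we can take $b=0$. The estimates below hold for all vectors of the form \eqref{eq:kry} at once.

\emph{3) The first three coordinates.} The vector $v=(1,-3,2,0,\dots,0)^T$ is orthogonal to $y_0$ and $\Lambda y_0$, and $v^T\zeta^*=1/10$. Suppose that the relevant error is at most $1/300$. Then $\|\Lambda(\zeta-\zeta^*)\|\le1/300$. Hence $|v^T(\zeta-\zeta^*)|\le4\sqrt{14}/300<1/20$, and so $|v^T\zeta|\ge1/20$. With probability at least $0.99$,
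\begin{equation}\label{eq:head}
\|\Omega^Tv\|^2+\|\Omega^T\Lambda v\|^2\lesssim r .
\end{equation}
It follows from \eqref{eq:kry} that $\|a\|^2+\|b\|^2\gtrsim1/r$.

\emph{4) The other coordinates.} Call a block \emph{good} if both of its $r\times(m+1)$ submatrices of $\Omega$ have least singular value at least $\sqrt r/2$. The least singular value of such a matrix is below $\sqrt r-\sqrt{m+1}-t$ with probability at most $e^{-t^2/2}$ \cite{ds}. So a block is bad with probability at most $2e^{-0.08r}$. By Markov's inequality, the good blocks carry at least half of the sum in \eqref{eq:mass}, with probability at least $0.99$.

We have $\|a+tb\|^2+\|a+tb/2\|^2\ge(\|a\|^2+t^2\|b\|^2)/13$. Therefore, for $q\in\{0,\frac12,1\}$,
\[
\sum_{j>3}\Lambda_{jj}^{2q}\zeta_j^2\gtrsim r\sum_{i\ \mathrm{good}}t_i^{2q}\big(\|a\|^2+t_i^2\|b\|^2\big).
\]
Take $q=\frac12$ in (a), where $b=0$. Take $q=0,\frac12,1$ in (b), (c), (d), respectively. In every case, $t_i\le1$, Step 3 and \eqref{eq:mass} show that the right side is at least a constant times $d_p/r$. For small $c$, the left side then exceeds $3$. In (b), this contradicts $\|\zeta\|^2\le\|y\|^2=3$. In the other cases it contradicts the assumed error, since $\zeta_j^*=0$ for $j>3$.

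\emph{5) All choices of training points.} Use $r=100(m+1)\lceil\ell\rceil$ instead. For a fixed set of at most $m$ indices, every vector in $Z^T\mathcal S$ has the form \eqref{eq:kry}. By the singular value bound and the chi-squared tail bound, all blocks are good and \eqref{eq:head} holds, except with probability $0.1\,n^{-m}$. There are at most $n^m$ nonempty index sets to consider. A union bound completes the proof. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:convex}}
Split $K=U\Lambda U^T+K_2$ at the level $\mu=c\theta$, and put $V=P^TU$. As in Appendix~\ref{app:gauss}, facts (G1) and (G2) give (R1) together with
\[
\|K_2P\|\lesssim\mu,\qquad \Big\|P^TK_2P-\frac{\tr K_2}mI\Big\|\le\frac\theta8 ,
\]
with probability at least $0.9$. Lemma~\ref{lem:diag} gives $\mathcal D_\theta(K_{mm})=V\Lambda V^T+N$ with $N\asymp\theta I$. Put $T=\Lambda^{-1}+V^TN^{-1}V$, so that $\|T^{-1}\|\lesssim\theta$. By the Woodbury formula, the blocks of $G^TG$ with respect to the range of $U$ and its complement are
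\[
\Lambda-T^{-1},\qquad T^{-1}V^TN^{-1}P^TK_2,\qquad K_2P\,\mathcal D_\theta(K_{mm})^{-1}P^TK_2 .
\]
Each differs from the corresponding block of $K$ by $O(\theta)$.

The last step is a stability argument of the kind used in \cite{cmt}. Monotonicity of subgradients gives $(\hat\alpha-\alpha^*)^T(G^TG\hat\alpha-K\alpha^*)\le0$. Therefore
\[
\|\hat f-f^*\|_\cH^2=(\hat\alpha-\alpha^*)^TK(\hat\alpha-\alpha^*)\le(\hat\alpha-\alpha^*)^T(K-G^TG)\hat\alpha .
\]
Both multiplier vectors have norm at most $\sqrt n/(2\lambda)$ for a $1$-Lipschitz loss, and at most $\|y\|/\lambda$ for the squared loss. \hfill$\Box$

\end{document}
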